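\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\data}{\widehat{\xi}}
\newcommand{\Xdcp}{\widehat{X}_{\mathtt{DCP}}}
\newcommand{\eps}{\varepsilon}

\title{Wasserstein Chance Constrained Optimization\\ with an Optimal Number of Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distributionally robust chance constrained programs (DRCCPs) over a $p$-Wasserstein ball around $N$ samples. Hota, Cherukuri and Lygeros reformulated these programs exactly for general constraint functions, but the reformulation is nonconvex. We reduce it to finitely many convex programs for every constraint function that is convex in the decision variable, every support and every order $p$. Let $n$ be the number of decision variables, $\alpha$ the risk level, and $k=\lceil\alpha N\rceil-1\ge1$. We show that
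\[
\Bigl(\frac{C\max\{n,k\}}{\eps\,\min\{n,k\}}\Bigr)^{\min\{n,k\}}
\]
robust convex programs with random radii yield, with constant probability, a feasible point whose cost is at most the global optimum for a Wasserstein radius larger by the factor $(1-\eps)^{-1/p}$. The risk level is not relaxed. We then prove that this number is optimal in $n$, $k$ and $\eps$ simultaneously, up to the absolute constant $C$, among all methods that access the constraint function through convex programs or subgradients. Finally, for constraint functions piecewise concave in the uncertainty, we bound the additive error in the cost at the original radius.
\end{abstract}

\section{Introduction}

Chance constraints require a decision to be safe with a prescribed probability, and are a standard way of modeling reliability in control, energy systems and logistics \cite{survey}. The distribution of the uncertainty is usually known only through samples. A \emph{distributionally robust chance constrained program} (DRCCP) accounts for this by imposing the constraint for all distributions in an \emph{ambiguity set}. A common choice is a Wasserstein ball around the empirical distribution \cite{esfahani,gao}.

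For this choice, Hota, Cherukuri and Lygeros \cite[Theorem III.1]{hota} described the feasibility set exactly, for continuous constraint functions on $\R^m$ that satisfy a growth condition. Their description bounds the conditional value-at-risk (CVaR) of the negative cost of transporting a sample to the unsafe set. Equivalent descriptions were found by Xie \cite{xie} and by Chen, Kuhn and Wiesemann \cite{ckw}. The transport cost is defined implicitly, and the resulting constraint is nonconvex even when the constraint function is convex in the decision. Accordingly, the algorithms in \cite{hota} solve a conservative convex approximation.

Later work has mostly concerned affine constraints. Exact mixed-integer conic programs are available for the $1$-Wasserstein distance when the support is unrestricted and the rows share a common dual norm \cite{xie,ckw,honguyen1,honguyen2}. The CVaR, Bonferroni and ALSO-X approximations can be arbitrarily suboptimal \cite{ckw2}. The recent method of Wang, Jiang and Shen \cite{wang} improves on the CVaR approximation for the same affine class and converges to critical points. Convexity holds for certain Gaussian or log-concave reference distributions \cite{shen}, and Tian and Zeng \cite{tian} give a decomposition framework that covers general DRCCPs. For the general convex class, we know of no bound on the number of convex programs needed to approach the global optimum. In this paper we determine that number.

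\noindent{\bf Summary of contributions:} Let $n$ be the number of decision variables, $N$ the number of samples and $\alpha$ the risk level. Put
\begin{equation}\label{eq:params}
k:=\lceil\alpha N\rceil-1,\qquad \mu:=\min\{n,k\},\qquad \nu:=\max\{n,k\}.
\end{equation}
We first rewrite the reformulation of \cite{hota} as an infinite union of robust convex programs, in which each sample is protected by a ball of its own radius. If $k=0$, the union has one member. For $k\ge1$, our main result (Theorem~\ref{th:upper}) shows that $(C\nu/(\mu\eps))^\mu$ such programs suffice to find a feasible point that is globally optimal up to a relative change of order $\eps$ in the Wasserstein radius. The radii are drawn in advance, without looking at the constraint function or the data. The count does not depend on the support, its dimension or metric, the order or radius of the ball, or any Lipschitz constant. It is polynomial whenever $n$ or $\alpha N$ is fixed. We then prove a lower bound of order $(\nu/(16\mu\eps))^\mu$, which holds even for adaptive randomized methods that solve far more general convex programs (Theorem~\ref{th:lower}). Finally, we apply the result to the piecewise affine and the concave constraint functions for which \cite{hota} solves the CVaR approximation.

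Our proofs borrow several ideas. Robust sampled programs with a common radius appear in \cite{erdogan,xie}, and repeatedly solving and validating scenario programs is the approach of \cite{repetitive}. We use the sampling lemma \cite{gartner,calafiore}, color coding \cite{alon}, and the counting argument of Clarkson and Shor \cite{clarkson}. The last of these also underlies Matou\v{s}ek's algorithm for optimization with $k$ violated constraints \cite{matousek}, which is the analogue of our problem at radius zero.

\noindent{\bf Notation:} We write $[N]:=\{1,\dots,N\}$ and $t_+:=\max\{t,0\}$. Inequalities between vectors, the minimum $\wedge$ and the maximum $\vee$ are componentwise. The entries of $r$ in nondecreasing order are $r_{(1)},r_{(2)},\dots$. Probabilities over the random choices of an algorithm are denoted by $\Pr$.

\section{Technical Preliminaries}

This section fixes the ambiguity set and recalls two facts about convex programs.

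\subsection{Wasserstein Ambiguity Sets and Partial Sums}

Let $(\Xi,d)$ be a complete separable metric space and let $p\in[1,\infty)$. The $p$-th power of the Wasserstein distance $W_p$ between two Borel probability measures is the infimum, over their couplings, of the expectation of $d^p$. Given samples $\data_1,\dots,\data_N\in\Xi$ and $\theta>0$, set
\[
\widehat\Pb_N:=\frac1N\sum_{i=1}^N\delta_{\data_i},\qquad \mathcal M_N^\theta:=\{\Pb \mid W_p(\Pb,\widehat\Pb_N)\le\theta\}.
\]
For $\alpha\in(0,1)$ write $\alpha N=k+\varphi$, with $k$ as in \eqref{eq:params} and $\varphi\in(0,1]$. The sum of the $\alpha N$ smallest entries of $r\in[0,\infty]^N$ is
\begin{equation}\label{eq:Phi}
\Phi(r):=\sum_{j=1}^k r_{(j)}+\varphi\, r_{(k+1)}
=\min\Bigl\{\sum_i w_ir_i \Bigm| w\in[0,1]^N,\ \sum_i w_i=\alpha N\Bigr\}.
\end{equation}
The function $\Phi$ is nondecreasing and positively homogeneous. Writing each $r_{(j)}$ as the length of $\{u>0\mid u\le r_{(j)}\}$ gives
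\begin{equation}\label{eq:layer}
\Phi(r)=\int_0^\infty\rho_r(u)\,du,\qquad \rho_r(u):=\bigl(\alpha N-|\{i\mid r_i<u\}|\bigr)_+ .
\end{equation}
Here $\rho_r$ is nonincreasing and bounded by $k+1$.

\subsection{Bases of Convex Programs}

Fix $c\in\R^n$ and order the points of $\R^n$ lexicographically by $(c^\top x,x_1,\dots,x_n)$. Every nonempty compact set has a least element, which we call its \emph{optimizer}. The following lemma is standard \cite{gartner,calafiore}. We include a proof, which needs no nondegeneracy assumption.

\begin{lemma}[Bases and sampling]\label{le:helly}
Let $Y\subseteq\R^n$ be compact and convex. Let $C_1,\dots,C_M$ be closed convex sets with a common point in $Y$, and let $\bar x$ be the optimizer of $Y\cap\bigcap_jC_j$.
\begin{enumerate}
\item[(i)] There is a set $I\subseteq[M]$ with $|I|\le n$, called a \emph{basis}, such that $\bar x$ is the optimizer of $Y\cap\bigcap_{j\in I}C_j$.
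\item[(ii)] Suppose that $C_1,\dots,C_{M+1}$ are independent and identically distributed, with finitely many possible values, all containing a fixed point of $Y$. Then $\Pr(\bar x\notin C_{M+1})\le n/(M+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $Y'$ of points of $Y$ that strictly precede $\bar x$ is convex and does not meet $\bigcap_jC_j$. By Helly's theorem, some $n+1$ or fewer of the sets $Y',C_1,\dots,C_M$ have empty intersection. One of them is $Y'$, because the others contain $\bar x$. This proves (i).

For (ii), call $j\in[M+1]$ essential if the optimizer computed from the other $M$ sets lies outside $C_j$. An essential index belongs to every basis of $C_1,\dots,C_{M+1}$, so at most $n$ indices are essential. By symmetry, all indices are essential with the same probability.
\end{proof}

\section{The Chance Constrained Program and Its Robust Reformulation}

Given $X\subseteq\R^n$ and $F:X\times\Xi\to\R$, the DRCCP is
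\begin{equation}\label{eq:drccp}
J(\theta):=\inf\{c^\top x\mid x\in\Xdcp(\theta)\},\qquad
\Xdcp(\theta):=\Bigl\{x\in X\Bigm|\sup_{\Pb\in\mathcal M_N^\theta}\Pb(F(x,\xi)>0)\le\alpha\Bigr\}.
\end{equation}
Joint chance constraints are included by taking $F$ to be a maximum. The following assumption is in force throughout.

\begin{assumption}[Convexity in the decision]\label{as:main}
The set $X$ is compact and convex. For every $\xi\in\Xi$, the set $\{x\in X\mid F(x,\xi)\le0\}$ is closed and convex. For every $x\in X$, the function $F(x,\cdot)$ is Borel measurable.
\end{assumption}

As in \cite{hota}, let $G(x)\in[0,\infty]^N$ collect the costs of moving the samples to the unsafe set,
\[
G_i(x):=\inf\{d^p(\xi,\data_i)\mid \xi\in\Xi,\ F(x,\xi)>0\}.
\]
For a \emph{radius vector} $r\in[0,\infty)^N$, define
\begin{equation}\label{eq:robust}
X(r):=\{x\in X\mid G(x)\ge r\}=\{x\in X\mid F(x,\xi)\le0\text{ whenever } d^p(\xi,\data_i)<r_i\text{ for some }i\}.
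\end{equation}
By the second expression, $X(r)$ is the compact feasibility set of a robust convex program. A sample with $r_i=0$ is discarded. When $X(r)$ is nonempty, we denote its optimizer by $x(r)$.

We call $r$ a \emph{profile} if there are $S\subseteq[N]$ with $|S|=k$ and $t\ge0$ such that $r_i\le t$ on $S$ and $r_i=t$ outside $S$. In that case $\Phi(r)=\sum_{i\in S}r_i+\varphi t$.

\begin{proposition}[Exact reformulation by robust programs]\label{pr:exact}
The set $\Xdcp(\theta)$ is compact, and
\begin{equation}\label{eq:exact}
\Xdcp(\theta)=\{x\in X\mid\Phi(G(x))\ge N\theta^p\}=\bigcup\{X(r)\mid r\text{ is a profile},\ \Phi(r)=N\theta^p\}.
\end{equation}
\end{proposition}
\begin{proof}
Fix $x\in X$ and let $\Xi_x:=\{\xi\mid F(x,\xi)>0\}$. If $\Xi_x$ is empty, then $x$ lies in all three sets. Assume otherwise, so that $G(x)$ is finite.

Suppose that $\Phi(G(x))<N\theta^p$. Since $\alpha<1$, we can slightly increase a minimizer in \eqref{eq:Phi}. This gives $w\in[0,1]^N$ and points $\xi_i\in\Xi_x$ with $\sum_iw_i>\alpha N$ and $\sum_iw_id^p(\xi_i,\data_i)<N\theta^p$. Moving mass $w_i/N$ from $\data_i$ to $\xi_i$ yields $\Pb\in\mathcal M_N^\theta$ with $\Pb(\Xi_x)>\alpha$.

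Conversely, let $\Pb\in\mathcal M_N^\theta$ satisfy $\Pb(\Xi_x)>\alpha$. Every coupling of $\widehat\Pb_N$ and $\Pb$ has the form $N^{-1}\sum_i\delta_{\data_i}\otimes\Pb_i$, and costs at least $N^{-1}\sum_i\Pb_i(\Xi_x)G_i(x)$. Taking $w_i=\alpha\Pb_i(\Xi_x)/\Pb(\Xi_x)$ in \eqref{eq:Phi} shows that this is at least $\Phi(G(x))\Pb(\Xi_x)/(\alpha N)$. Hence $\Phi(G(x))\le N\theta^p\alpha/\Pb(\Xi_x)<N\theta^p$. The first equality follows.

If $\Phi(G(x))\ge N\theta^p$, truncate $G(x)$ at its $(k+1)$-st smallest entry and scale it down. The result is a profile $r\le G(x)$ with $\Phi(r)=N\theta^p$. The reverse inclusion holds because $\Phi$ is monotone. Finally, these profiles form a compact set, and each $G_i$ is upper semicontinuous by \eqref{eq:robust}. Thus the union is closed.
\end{proof}

Since $-\Phi(G(x))/(\alpha N)$ is the empirical CVaR of $-G(x)$, the first equality in \eqref{eq:exact} is the reformulation of \cite[Theorem III.1]{hota}, written in the form of \cite[Theorem 2]{ckw}. We do not claim it as new, and the second equality is a direct consequence. If $\alpha N\le1$, the only profile in \eqref{eq:exact} is $r_i\equiv\theta^p/\alpha$, and \eqref{eq:drccp} is a single convex program. From now on $k\ge1$, so the union runs over $\binom Nk$ sets $S$ and a $k$-dimensional continuum of radii for each.

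\section{Reduction to Finitely Many Convex Programs}\label{sec:upper}

We use the following notion of accuracy, which never relaxes feasibility.

\begin{definition}[$\eps$-solution]
For $\eps\in(0,1)$, let $\theta_\eps:=(1-\eps)^{-1/p}\theta$. A point $x$ is an \emph{$\eps$-solution} of \eqref{eq:drccp} if $x\in\Xdcp(\theta)$ and $c^\top x\le J(\theta_\eps)$.
\end{definition}

Multiplying $d$ and $\theta$ by the same constant does not change \eqref{eq:drccp}. In Sections~\ref{sec:upper} and~\ref{sec:lower} we therefore normalize $N\theta_\eps^p=1$, so that
\begin{equation}\label{eq:norm}
\Xdcp(\theta_\eps)=\{x\in X\mid\Phi(G(x))\ge1\},\qquad \Xdcp(\theta)=\{x\in X\mid\Phi(G(x))\ge1-\eps\}.
\end{equation}
In this section we assume $J(\theta_\eps)<\infty$. For the analysis, fix a minimizer $x^\star$ at radius $\theta_\eps$ and a profile $r^\star\le G(x^\star)$ with $\Phi(r^\star)=1$. Let $S$ and $t$ be the associated set and level.

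Let $L$ be a positive integer. Given integers $0\le s_0\le L\varphi t$ and $0\le s_i\le Lr_i^\star$ for $i\in S$, define an \emph{$L$-rounding} $\bar r$ of $r^\star$ by
\[
\bar r_i:=\frac{s_i}{L}\quad(i\in S),\qquad \bar r_i:=\bar t:=\max\Bigl\{\frac{s_0}{\varphi L},\ \max_{j\in S}\frac{s_j}L\Bigr\}\quad(i\notin S).
\]
It is a profile with $\bar r\le r^\star$ and $\Phi(\bar r)\ge(s_0+\sum_{i\in S}s_i)/L$. For $B\subseteq[N]$, we say that a radius vector $r$ \emph{captures} $(\bar r,B)$ if $r\le\bar r$ with equality on $B$.

\subsection{The Case $k\le n$}

Let $L:=\lceil k/\eps\rceil$ and draw $r$ as follows.

\smallskip\noindent{\bf Sampler A.} Draw nonnegative integers $(a_0,\dots,a_k)$ with sum $L-k$, uniformly among the $\binom Lk$ possibilities. Put $u_j:=a_j/L$ for $j\in[k]$ and $u_0:=\max\{a_0/(\varphi L),u_1,\dots,u_k\}$. Color the samples independently, using each color $j\in[k]$ with probability $1/(n+k)$ and color $0$ with probability $n/(n+k)$. A sample $i$ of color $j$ receives $r_i:=u_j$.

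\begin{proposition}[Success probability of Sampler A]\label{pr:A}
If $k\le n$, then $x(r)$ exists and is an $\eps$-solution with probability at least $(k\eps/(4e^3n))^k$.
\end{proposition}
\begin{proof}
The $k+1$ numbers $L\varphi t$ and $Lr_i^\star$, $i\in S$, sum to $L$. Their integer parts therefore sum to at least $L-k$. Choose an $L$-rounding $\bar r$ with $s_0+\sum_{i\in S}s_i=L-k$. Then $\Phi(\bar r)\ge1-\eps$ and $x^\star\in X(\bar r)$, so $x(\bar r)$ is an $\eps$-solution. Let $B$ be a basis of the $N$ sets $\{x\in X\mid G_i(x)\ge\bar r_i\}$. If $r$ captures $(\bar r,B)$, then $X(r)$ contains $x(\bar r)$ and lies in all the sets of the basis. Hence $x(r)=x(\bar r)$.

For a bijection $\sigma:[k]\to S$, consider the event that each sample $\sigma(j)$ has color $j$, all of $B\setminus S$ has color $0$, and $(a_0,\dots,a_k)=(s_0,s_{\sigma(1)},\dots,s_{\sigma(k)})$. On this event $r=\bar r$ on $S\cup B$, and every other radius is at most $u_0=\bar t$. Thus $r$ captures $(\bar r,B)$. These $k!$ events are disjoint. Using $L\le2k/\eps$, their union has probability at least
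\[
\frac{k!}{(n+k)^k}\Bigl(\frac n{n+k}\Bigr)^n\binom Lk^{-1}\ge\Bigl(\frac{k}{2en}\Bigr)^k e^{-k}\Bigl(\frac{\eps}{2e}\Bigr)^k.\qedhere
\]
\end{proof}

\subsection{The Case $k>n$}

The rounding above uses a grid of step about $\eps/k$. To obtain the optimal count for $k>n$, we can afford only a step of order $\eps/n$. This suffices for levels above $1/n$, because fewer than $n$ of the radii in $S$ exceed $1/n$. For lower levels we use random constraints, and the sampling lemma shows that most of the constraints we leave out hold anyway.

Put $q:=1/(k+1)$ and note that $(1-q)^k\ge1/e$. A \emph{block} is a pair $(u,A)$ of a level $u\ge0$ and a set $A\subseteq[N]$. It imposes $G_i(x)\ge u$ for all $i\in A$. A collection of blocks defines a radius vector: $r_i$ is the largest level of a block containing $i$, or zero if there is none. In every random block below, each sample joins $A$ with probability $q$, independently of all other choices. Set
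\[
K:=\lceil4/\eps\rceil,\qquad L:=nK,\qquad \delta:=\frac1{nK(k+1)}.
\]
A \emph{fine block} has a level that is uniform on $\{\delta,2\delta,\dots,1/n\}$. A collection of $b$ \emph{coarse blocks} has a vector of levels that is uniform on the following set $\mathcal L_b$. A vector $u\in[0,\infty)^b$ lies in $\mathcal L_b$ if, for some possibly empty $I\subseteq[b]$,
\begin{itemize}
\item the entries in $I$ share one value from $\{s/L,\ s/(\varphi L)\mid s=0,\dots,L\}$, and
\item the entries outside $I$ are multiples of $1/L$ with sum at most $1$.
\end{itemize}

\smallskip\noindent{\bf Sampler B.} Draw a pair $(a,b)$ of nonnegative integers with $a+b\le n$ uniformly. Independently draw $a$ fine blocks and a collection of $b$ coarse blocks. Let $r$ be the radius vector that they define together.
\smallskip

The next two lemmas treat the two kinds of blocks. The first holds for every positive integer $L$.

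\begin{lemma}[Coarse blocks capture a basis]\label{le:coarse}
Let $k>n$, let $\bar r$ be an $L$-rounding of $r^\star$, and let $B\subseteq[N]$ have size $b\le n$. The radius vector of $b$ coarse blocks captures $(\bar r,B)$ with probability at least $e^{-2n}\Lambda^{-b}$, where $\Lambda:=5e^2(k+1)(L+n)/n^2\ge1$.
\end{lemma}
\begin{proof}
The case $b=0$ is trivial. For $b\ge1$, counting empty and nonempty $I$ separately gives
\[
|\mathcal L_b|\le\binom{L+b}b+2^{b+1}(L+1)\binom{L+b-1}{b-1}\le(1+b2^{b+1})\binom{L+b}b\le\frac{5^b(L+n)^b}{b!}.
\]
For a bijection $\sigma:[b]\to B$, the vector $(\bar r_{\sigma(j)})_{j}$ lies in $\mathcal L_b$, with $I=\{j\mid\sigma(j)\notin S\}$. Consider the event that, for each $j$, block $j$ has level $\bar r_{\sigma(j)}$ and meets $S\cup B$ exactly in $\sigma(j)$. On this event the radii equal $\bar r_i$ on $B$, vanish on $S\setminus B$, and are at most $\bar t$ elsewhere. So $(\bar r,B)$ is captured. These $b!$ events are disjoint, and $|S\cup B|\le2k$. Their union therefore has probability at least
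\[
\frac{b!}{|\mathcal L_b|}\bigl(q(1-q)^{2k}\bigr)^b\ge\frac{(b!)^2}{\bigl(5e^2(k+1)(L+n)\bigr)^b}.
\]
The claim follows from $b!\ge n^be^{-n}$.
\end{proof}

For the rest of this subsection, $\bar r$ is the $L$-rounding with $s_0=\lfloor L\varphi t\rfloor$ and $s_i=\lfloor Lr_i^\star\rfloor$. Call a block $(u,A)$ \emph{admissible} if $r_i^\star\ge u$ for all $i\in A$. Every admissible block is satisfied by $x^\star$. Let $V(x)$ be the probability that a fine block is both admissible and violated by $x$.

\begin{lemma}[Fine blocks control the rounding loss]\label{le:fine}
Every $x\in X(\bar r)$ satisfies
\[
\Phi(G(x))\ge1-\frac2K-\frac{5(k+1)}n\,V(x).
\]
\end{lemma}
\begin{proof}
We split the integral \eqref{eq:layer} at $1/n$. For the profile $r^\star$,
\[
\int_{1/n}^\infty\rho_{r^\star}=\sum_{i\in S}(r_i^\star-1/n)_++\varphi\,(t-1/n)_+,
\]
and the same formula holds for $\bar r$. At most $n-1$ terms of the sum over $S$ are positive, since $\sum_{i\in S}r_i^\star\le1$. Rounding decreases each of them, and the last term, by at most $1/L$. As $G(x)\ge\bar r$, we obtain
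\begin{equation}\label{eq:high}
\int_{1/n}^\infty\rho_{G(x)}\ge\int_{1/n}^\infty\rho_{r^\star}-\frac1K.
\end{equation}

For the lower levels, let $D(u):=|\{i\mid G_i(x)<u\le r_i^\star\}|$ and $\bar D(u):=\min\{D(u),k+1\}$. By definition of $\rho$, we have $\rho_{G(x)}(u)\ge\rho_{r^\star}(u)-\bar D(u)$. If $D(u)>0$, then $u\le t$, so at most $k$ indices have $r_i^\star<u$. A block of level $u$ is admissible and violated if it avoids these indices and contains one of those counted by $D(u)$. This has probability at least
\[
(1-q)^k\bigl(1-(1-q)^{D(u)}\bigr)\ge e^{-1}(1-e^{-1})\min\{qD(u),1\}\ge\frac{\bar D(u)}{5(k+1)}.
\]
Each fine level has probability $n\delta$. Summing over the fine levels gives $\delta\sum_u\bar D(u)\le5(k+1)V(x)/n$. Since $\rho_{G(x)}$ and $\rho_{r^\star}$ are nonincreasing and at most $k+1$,
\[
\int_0^{1/n}\rho_{G(x)}\ge\delta\sum_u\bigl(\rho_{r^\star}(u)-\bar D(u)\bigr)\ge\int_0^{1/n}\rho_{r^\star}-\delta(k+1)-\frac{5(k+1)}nV(x).
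\]
Add \eqref{eq:high}, and use $\delta(k+1)\le1/K$ and $\Phi(r^\star)=1$.
\end{proof}

\begin{proposition}[Success probability of Sampler B]\label{pr:B}
If $k>n$, then $x(r)$ exists and is an $\eps$-solution with probability at least $(n\eps/(360e^5k))^n$.
\end{proposition}
\begin{proof}
Call a tuple of $a\le n$ fine blocks \emph{good} if there is a set $B\subseteq[N]$ with $|B|\le n-a$ and the following property. The optimizer over $X$, subject to these blocks and to $G_i(x)\ge\bar r_i$ for $i\in B$, exists, lies in $X(\bar r)$, and is an $\eps$-solution. Fix one such $B$ for every good tuple. Let $\pi_a$ be the probability that $a$ independent fine blocks form a good tuple.

To bound the $\pi_a$ from below, draw $M:=5K(k+1)$ independent fine blocks. Let $\bar x$ be the optimizer over $X(\bar r)$ subject to the admissible ones. Since $x^\star$ is feasible for this program, $c^\top\bar x\le J(\theta_\eps)$. Apply Lemma~\ref{le:helly}(ii) with $Y=X(\bar r)$, representing an inadmissible block by the set $\R^n$. It shows that the expectation of $V(\bar x)$ is at most $n/M$. By Markov's inequality, $V(\bar x)\le2n/M$ with probability at least $1/2$. In that case Lemma~\ref{le:fine} gives $\Phi(G(\bar x))\ge1-4/K\ge1-\eps$, so $\bar x$ is an $\eps$-solution.

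Next apply Lemma~\ref{le:helly}(i), with $Y=X$, to the admissible blocks together with the $N$ constraints $G_i(x)\ge\bar r_i$. Whenever $\bar x$ is an $\eps$-solution, the blocks in the resulting basis form a good tuple. A union bound over subsets of the $M$ blocks yields
\begin{equation}\label{eq:union}
\sum_{a=0}^n\binom Ma\pi_a\ge\frac12.
\end{equation}

We now return to Sampler B. Suppose that its fine blocks form a good tuple, with set $B$ and optimizer $x'$, and that its coarse blocks capture $(\bar r,B)$. Then $x'\in X(r)$, because $x'$ satisfies the fine blocks and lies in $X(\bar r)$. Moreover, every point of $X(r)$ satisfies the constraints defining $x'$. Hence $x(r)=x'$.

Each pair $(a,b)$ has probability $1/\binom{n+2}2\ge3^{-n}$. By Lemma~\ref{le:coarse}, applied with $b=|B|\le n-a$, the success probability is at least
\[
3^{-n}e^{-2n}\sum_{a=0}^n\pi_a\Lambda^{a-n}.
\]
We have $\binom Ma\le M^a/a!\le e^n(M/n)^a\le e^n\Lambda^a$. Thus \eqref{eq:union} bounds the last display from below by $\frac12(3e^3\Lambda)^{-n}\ge(6e^3\Lambda)^{-n}$. Finally, $\Lambda=5e^2(k+1)(K+1)/n\le60e^2k/(n\eps)$.
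\end{proof}

\subsection{Algorithm and Global Guarantee}

Let $C_0:=360e^5$. We have not tried to optimize this constant.

\smallskip\noindent{\bf Algorithm 1.} Given $\eps,\beta\in(0,1)$, set
\begin{equation}\label{eq:T}
T:=\Bigl\lceil\Bigl(\frac{C_0\,\nu}{\mu\,\eps}\Bigr)^{\mu}\ln\frac1\beta\Bigr\rceil .
\end{equation}
\begin{enumerate}
\item Draw $T$ independent radius vectors, with Sampler A if $k\le n$ and with Sampler B otherwise.
\item For each of them, solve the robust convex program \eqref{eq:robust} for $x(r)$, skipping infeasible programs.
\item Among the points with $\Phi(G(x(r)))\ge N\theta^p$, return one of least cost, if there is any.
\end{enumerate}

\begin{theorem}[Finite convex reformulation of the DRCCP]\label{th:upper}
Let Assumption~\ref{as:main} hold and let $\alpha N>1$. Any point returned by Algorithm~1 lies in $\Xdcp(\theta)$. If $J(\theta_\eps)<\infty$, then with probability at least $1-\beta$ the algorithm returns a point $x$ with
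\[
J(\theta)\le c^\top x\le J\bigl((1-\eps)^{-1/p}\theta\bigr).
\]
\end{theorem}
\begin{proof}
Feasibility follows from Proposition~\ref{pr:exact}. By Propositions~\ref{pr:A} and~\ref{pr:B}, each draw produces an $\eps$-solution with probability at least $\pi:=(\mu\eps/(C_0\nu))^\mu$. All $T$ draws fail with probability at most $e^{-\pi T}\le\beta$.
\end{proof}

For constant $\beta$, the count is $O((\alpha N/\eps)^n)$ when $n$ is fixed and $O((n/\eps)^k)$ when $k$ is fixed. The programs can be solved in parallel. With a somewhat larger count, one list of radius vectors serves all instances.

\begin{corollary}[A deterministic list]\label{co:list}
There are an absolute constant $C_1$ and a list of at most $(C_1\nu^2/(\mu^2\eps))^\mu\,\nu\ln(N/\eps)$ normalized radius vectors, depending only on $N,n,\alpha,\eps$, with the following property. For every instance with $J(\theta_\eps)<\infty$, some $r$ in the list gives an $\eps$-solution $x(r)$.
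\end{corollary}
\begin{proof}
Let $L=\lceil k/\eps\rceil$. The first paragraph of the proof of Proposition~\ref{pr:A} does not use $k\le n$. It shows that it suffices to capture every possible pair $(\bar r,B)$. There are at most $N^k(L+1)^{k+1}(N+1)^n=\exp(O(\nu\ln(N/\eps)))$ such pairs. If $k\le n$, use Sampler A. If $k>n$, draw $b$ uniformly from $\{0,\dots,n\}$ and use $b$ coarse blocks with this $L$, so that Lemma~\ref{le:coarse} applies with $\Lambda\le30e^2k^2/(n^2\eps)$. In both cases one draw captures a given pair with probability at least $(\mu^2\eps/(C\nu^2))^\mu$, for an absolute constant $C$. For a large enough $C_1$, the expected number of pairs missed by the stated number of draws is below one.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We now show that \eqref{eq:T} cannot be improved, even by choosing the subproblems adaptively from a much larger class.

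\begin{definition}[Convex query]\label{de:query}
A \emph{convex query} is a function $\Psi(x,f)\in\R\cup\{+\infty\}$ of a point $x\in X$ and a Borel function $f:\Xi\to\R$. It is jointly convex, nondecreasing in $f$, and jointly lower semicontinuous, with uniform convergence in $f$. If $\Psi(x,F(x,\cdot))=+\infty$ for all $x\in X$, the answer is ``infeasible''. Otherwise the answer is the lexicographically smallest minimizer $x^0$ of $x\mapsto\Psi(x,F(x,\cdot))$, together with the values and subdifferentials at $x^0$ of all the functions $F(\cdot,\xi):X\to\R$.
\end{definition}

Constraints are expressed through the value $+\infty$. The definition covers robust and scenario programs, CVaR and hinge-loss programs with arbitrary nonnegative weights, and first-order evaluations at a chosen point. One draw of Algorithm~1, including its feasibility test, is one query.

Fix $n,k\ge1$, $p\ge1$, $\eps\in(0,1/2)$ and $N\ge(n+1)(k+1)$. Let $\alpha=(k+1)/N$, so that $\Phi$ is the sum of the $k+1$ smallest entries. We first find many feasible radius vectors that are mutually incompatible, and then hide one of them in a constraint function.

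\subsection{Incompatible Radius Vectors}

Label $(n+1)(k+1)$ of the samples by pairs $(j,l)$ with $0\le j\le n$ and $0\le l\le k$. The samples with first label $j$ form \emph{chain} $j$. For $y=(y_0,\dots,y_n)\in[0,k+1]^{n+1}$, define a radius vector $\mathsf r(y)$ by
\[
\mathsf r_{j,l}(y):=\min\{1,(y_j-l)_+\},
\]
with entry $1$ for every unlabeled sample. Let $\Gamma(y):=\Phi(\mathsf r(y))$. Then $\Gamma$ is nondecreasing, and $\mathsf r(y\wedge y')=\mathsf r(y)\wedge\mathsf r(y')$.

\begin{lemma}[A separated family]\label{le:code}
There is a finite set $Z\subseteq[0,k+1]^{n+1}$ with $|Z|\ge(\nu/(16\mu\eps))^\mu$ such that $\Gamma(z)=1$ for all $z\in Z$, and $\Gamma(z\wedge z')<1-\eps$ for all distinct $z,z'\in Z$.
\end{lemma}
\begin{proof}
A \emph{type} is a vector $(b_0,\dots,b_n)$ of nonnegative integers with sum $k$ in which exactly $\mu$ of $b_1,\dots,b_n$ are positive. There are $\binom n\mu\binom k\mu=\binom\nu\mu\ge(\nu/\mu)^\mu$ types.

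Let $\mathcal N$ be a maximal subset of the simplex $\{u\in[0,\infty)^\mu\mid\|u\|_1\le1/4\}$ with pairwise $\ell_1$-distances greater than $2\eps$. The $\ell_1$-balls of radius $2\eps$ around $\mathcal N$ cover the simplex. Each has volume $(4\eps)^\mu/\mu!$, and the simplex has volume $4^{-\mu}/\mu!$. Hence $|\mathcal N|\ge(16\eps)^{-\mu}$.

Given a type $b$ and $u\in\mathcal N$, index the entries of $u$, in order, by the $j\ge1$ with $b_j>0$. Set $u_j:=0$ for the other $j\geq1$, and define
\[
z_0:=k+1-b_0-\|u\|_1,\qquad z_j:=k+1-b_j+u_j\quad(j\in[n]).
\]
Call the last $b_j$ samples of each chain $j$ \emph{small}. There are $k$ small samples, and their entries in $\mathsf r(z)$ sum to $\|u\|_1\le1/4$. Sample $(0,k-b_0)$ has entry $1-\|u\|_1$, and all other entries equal $1$. Thus $\Gamma(z)=1$.

Let $z'$ come from a different pair $(b',u')$. If $b'\ne b$, some sample is small for $z'$ but not for $z$. Adding it to the small samples of $z$ shows that $\Gamma(z\wedge z')\le1/4+1/4<1-\eps$. If $b'=b$, then
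\[
\Gamma(z\wedge z')\le\|u\wedge u'\|_1+1-\max\{\|u\|_1,\|u'\|_1\}\le1-\tfrac12\|u-u'\|_1<1-\eps .
\]
In particular, different pairs give different points.
\end{proof}

\subsection{The Hard Instances}

Let $\mathcal V=\{0=v_0<v_1<\dots<v_H=k+1\}$ consist of the integers $0,\dots,k+1$ and all coordinates of the points of $Z$. Define
\[
U:=\{y\in\mathcal V^{n+1}\mid\Gamma(y)\ge1-\eps\},\qquad U_z:=\{y\in U\mid y\le z\},\qquad U_*:=U\setminus\bigcup_{z\in Z}U_z .
\]
The sets $U_z$ are pairwise disjoint by Lemma~\ref{le:code}. Every $y\in U$ has $y_0>0$, since otherwise $\mathsf r(y)$ has $k+1$ zero entries.

We encode the componentwise order by linear inequalities through an exponential change of coordinates, a device familiar from hull complexes \cite{bayer}. Let $X:=[0,1]^n$, $c:=0$ and $\omega(v_h):=(7n)^h$. For $y\in U$, set
\[
\lambda_y(x):=\sum_{j=1}^n\omega(y_j)x_j,\qquad
\ell_y(x):=\begin{cases}7n-\lambda_y(x),&y\in U_*,\\ 2n-\lambda_y(x),&y\notin U_*.\end{cases}
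\]
For $W\subseteq U$, $h\in[H]$ and $j\in[n]$, define
\[
\psi^W_{0,h}(x):=\max\bigl(\{0\}\cup\{\ell_y(x)\mid y\in W,\ y_0\le v_h\}\bigr),\qquad
\psi^W_{j,h}(x):=(\omega(v_h)x_j-1)_+ .
\]
On $X$, these functions are nonnegative, convex in $x$, and nondecreasing in $h$.

Let $\Xi:=\R$ with the usual distance, and place the samples at consecutive multiples of $4$. Let $\chi_i\ge0$ be a tent function that is positive exactly on $\data_i+(1,2)$. For $0\le j\le n$ and $h\in[H]$, let $\chi_{j,h}\ge0$ be a tent function that is positive exactly on the open interval
\[
\data_{j,l}+\bigl((v_{h-1}-l)^{1/p},\,(v_h-l)^{1/p}\bigr),\qquad\text{where } l=\lfloor v_{h-1}\rfloor .
\]
Define
\[
F^W(x,\xi):=\sum_{i=1}^N\chi_i(\xi)+\sum_{j=0}^n\sum_{h=1}^H\chi_{j,h}(\xi)\,\psi^W_{j,h}(x).
\]
This function is continuous and bounded on $X\times\Xi$, and it is convex and piecewise affine in $x$. The hard instances are $F^z:=F^{U\setminus U_z}$ for $z\in Z$. They satisfy $F^{U_*}\le F^z\le F^U$.

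\begin{lemma}[Properties of the instances]\label{le:inst}
\mbox{}
\begin{enumerate}
\item[(i)] For $F^U$, the set $\Xdcp(\theta)$ is empty. For each $F^z$, the set $\Xdcp(\theta_\eps)$ is nonempty.
\item[(ii)] There are pairwise disjoint closed sets $R_z\subseteq X$, $z\in Z$, such that $F^z(x,\cdot)=F^U(x,\cdot)$ for $x\notin R_z$, and $F^{U_*}(x,\cdot)=F^U(x,\cdot)$ for $x\notin\bigcup_zR_z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $W$. Let $y_j(x)$ be the largest $v_h$ with $\psi_{j,h}^W(x)=0$, or $0$ if there is none. The interval of $\chi_{j,h}$ is unsafe exactly when $v_h>y_j(x)$. The interval of $\chi_i$ is always unsafe and has distance $1$ from $\data_i$. Intervals attached to other samples have distance at least $2$ from $\data_i$. Hence $G(x)=\mathsf r(y(x))$ and $\Phi(G(x))=\Gamma(y(x))$.

Let $W=U$ and suppose that $y:=y(x)\in U$. We have $\omega(y_j)x_j\le1$ for all $j\in[n]$, so $\ell_y(x)\ge n$. Then $\psi^U_{0,h}(x)>0$ for the $h\ge1$ with $v_h=y_0$, contrary to the definition of $y_0(x)$. So $\Gamma(y(x))<1-\eps$ on $X$, and $\Xdcp(\theta)$ is empty by \eqref{eq:norm}.

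Let $W=U\setminus U_z$ and $x_j:=1/\omega(z_j)$. If $y\in W$ and $y_0\le z_0$, then $y_j>z_j$ for some $j\in[n]$. This gives $\lambda_y(x)\ge7n$ and $\ell_y(x)\le0$. Therefore $y(x)\ge z$ and $\Phi(G(x))\ge1$.

(ii) Let $R_z$ be the set of $x\in X$ such that
\begin{equation}\label{eq:region}
\ell_y(x)\ge\psi^{U_*}_{0,h}(x)\quad\text{for some }h\in[H]\text{ and }y\in U_z\text{ with }y_0\le v_h .
\end{equation}
This set is closed. Outside it, the functions $\ell_y$ with $y\in U_z$ do not affect $\psi_{0,h}^W$ for any $W\supseteq U_*$. This proves both identities.

Suppose that $x\in R_z\cap R_{z'}$ with $z\ne z'$. Take witnesses $(h,y)$ and $(h',y')$ in \eqref{eq:region}, say with $h\le h'$. Then $\lambda_y(x)\le2n$ and $\lambda_{y'}(x)\le2n$. The point $y'':=y\vee y'$ lies in $U$. If it lay in some $U_{z''}$, then so would both $y$ and $y'$, which is impossible by disjointness. Hence $y''\in U_*$. Since $y_0''\le v_{h'}$ and $\lambda_{y''}\le\lambda_y+\lambda_{y'}$ on $X$,
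\[
\psi_{0,h'}^{U_*}(x)\ge7n-4n>2n\ge\ell_{y'}(x).
\]
This contradicts the choice of $(h',y')$.
\end{proof}

We conclude with a resisting-oracle argument in the manner of \cite{nemirovsky}. The point is that a whole convex program, like a single evaluation, can detect only boundedly many of the regions $R_z$.

\begin{theorem}[Optimality of the number of convex programs]\label{th:lower}
Let $n,k\ge1$, $p\ge1$, $\eps\in(0,1/2)$, $N\ge(n+1)(k+1)$ and $\alpha=(k+1)/N$. Consider an adaptive randomized algorithm that knows all problem data except $F$ and makes at most $T$ convex queries. Suppose that it returns an $\eps$-solution with probability at least $1/2$ whenever $X=[0,1]^n$, $\Xi=\R$, $J(\theta_\eps)<\infty$, and $F$ is continuous, bounded and convex in $x$. Then
\[
T\ge\frac14\Bigl(\frac{\nu}{16\,\mu\,\eps}\Bigr)^{\mu}-\frac12 .
\]
\end{theorem}
\begin{proof}
We claim that any query $\Psi$ has the same answer for $F^z$ as for $F^U$, for all but at most two $z\in Z$. Write $\Psi^*\le\Psi^z\le\Psi^U$ for the convex functions of $x$ obtained from $F^{U_*}$, $F^z$ and $F^U$. If the query is feasible for $F^U$, let $x^0$ be the returned point. We then say that $x$ \emph{improves} under a function $\Psi'$ if $(\Psi'(x),x)$ strictly precedes $(\Psi^U(x^0),x^0)$ lexicographically. If the query is infeasible for $F^U$, we say that $x$ improves under $\Psi'$ if $\Psi'(x)<\infty$. In both cases no point improves under $\Psi^U$.

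The set $E$ of points that improve under $\Psi^*$ is convex, because $\Psi^*$ is convex and the points lexicographically preceding $x^0$ form a convex set. By Lemma~\ref{le:inst}(ii), $E\subseteq\bigcup_zR_z$. The $R_z$ are finitely many disjoint closed sets and $E$ is connected. Hence $E$ meets at most one of them.

Take any $z$ for which $R_z$ neither meets $E$ nor contains $x^0$. This excludes at most two values of $z$. A point that improves under $\Psi^z$ lies in $E$, since $\Psi^*\le\Psi^z$. It also lies in $R_z$, since $\Psi^z=\Psi^U$ elsewhere. So there is no such point. In the infeasible case, this shows that the query is infeasible for $F^z$. In the feasible case, $F^z$ and $F^U$ agree on a neighborhood of $x^0$ in $X$, so $x^0$ is returned with the same values and subdifferentials. The claim follows.

Fix the random choices of the algorithm and run it, for at most $T$ queries, on the answers for $F^U$. For all but at most $2T$ values of $z$, the run on $F^z$ is identical. By Lemma~\ref{le:inst}, every $\eps$-solution for $F^z$ lies in $R_z$, so the common output is correct for at most one $z$. The algorithm thus succeeds on at most $2T+1$ of the instances $F^z$. Averaging over its random choices gives $2T+1\ge|Z|/2$, and Lemma~\ref{le:code} completes the proof.
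\end{proof}

\begin{remark}[Comparison with exact mixed-integer reformulations]
Theorems~\ref{th:upper} and~\ref{th:lower} match up to the absolute constant in the base. They also show that the tolerance $\eps$ is necessary for the general class. Already for $n=1$, $N=4$ and $\alpha=1/2$, no bounded number of convex queries solves all instances exactly. In contrast, the affine problems of \cite{xie,ckw} are solved exactly by at most $2^N$ conic programs. There is no conflict, since Theorem~\ref{th:lower} concerns black-box access to $F$ and does not exclude faster methods for structured constraint functions.
\end{remark}

\section{Consequences for Two Classes of Constraint Functions}

Theorem~\ref{th:upper} counts convex programs. The cost of solving one of them depends on how $F$ varies with $\xi$. We now look at two classes for which \cite{hota} solves the CVaR approximation.

\subsection{$F$ Piecewise Affine in the Uncertainty}

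Let $\Xi=\{\xi\in\R^m\mid P\xi\le h\}$, let $d$ be induced by a norm, and let $F(x,\xi)=\max_j\,(a_j(x)^\top\xi+b_j(x))$ for finitely many affine maps $a_j,b_j$. Let $r_i>0$. By the usual robust counterpart \cite{bental}, $G_i(x)\ge r_i$ holds if and only if for every $j$ there is $\eta_{ij}\ge0$ with
\[
a_j(x)^\top\data_i+b_j(x)+\eta_{ij}^\top(h-P\data_i)+r_i^{1/p}\,\|a_j(x)-P^\top\eta_{ij}\|_*\le0 .
\]
Moreover, $G_i(x)^{1/p}$ is the least distance from $\data_i$ to the polyhedra $\{\xi\in\Xi\mid a_j(x)^\top\xi+b_j(x)\ge0\}$, taken over the rows $j$ that are positive somewhere on $\Xi$.

For example, take $p=1$, the $\ell_1$- or $\ell_\infty$-norm, and a polytope $X$. Then each draw of Algorithm~1 requires polynomially many linear programs. If $n$ or $\alpha N$ is fixed, their total number is polynomial in the size of the instance, $1/\eps$ and $\ln(1/\beta)$. This covers support constraints and rows with different dual norms, which the reformulations of \cite{xie,ckw,honguyen1,honguyen2} exclude.

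\subsection{$F$ Piecewise Concave in the Uncertainty}

When a robustly feasible point exists, the tolerance in the radius becomes an additive error in the cost.

\begin{proposition}[Cost guarantee at the original radius]\label{pr:cost}
Let $\Xi\subseteq\R^m$ be closed and convex, and let $d$ be induced by a norm. Let $F=\max_jF_j$, where each of the finitely many $F_j$ is convex in $x$ and concave in $\xi$. Suppose that $F_j(x,\data_i)\ge-Q$ for all $x,i,j$, and that some $x^\circ\in X$ satisfies $F(x^\circ,\xi)\le-\gamma<0$ on $\Xi$. Then, for $\eps\le1/2$,
\[
J(\theta_\eps)\le J(\theta)+\frac{2\eps Q}{\gamma}\bigl(c^\top x^\circ-J(\theta)\bigr).
\]
In particular, with probability at least $1-\beta$, Algorithm~1 returns a feasible point of \eqref{eq:drccp} whose cost obeys this bound.
\end{proposition}
\begin{proof}
The point $x^\circ$ is feasible for every radius, so $J(\theta)\le c^\top x^\circ$. Write $\theta_\eps=(1+\eta)\theta$, where $\eta\le2\eps$. Let $x$ be a minimizer at radius $\theta$, and put
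\[
x':=(1-\tau)x+\tau x^\circ,\qquad \tau:=\frac{\eta Q}{\eta Q+\gamma}.
\]
Take $\xi\in\Xi$ with $d^p(\xi,\data_i)<(1+\eta)^pG_i(x)$. The point $\xi':=(\xi+\eta\data_i)/(1+\eta)$ lies in $\Xi$ and satisfies $d^p(\xi',\data_i)<G_i(x)$, so $F(x,\xi')\le0$. Concavity gives $F_j(x,\xi)+\eta F_j(x,\data_i)\le0$ for all $j$, and hence $F(x,\xi)\le\eta Q$. By convexity, $F(x',\xi)\le(1-\tau)\eta Q-\tau\gamma=0$. Thus $G(x')\ge(1+\eta)^pG(x)$, and $x'\in\Xdcp(\theta_\eps)$ by Proposition~\ref{pr:exact}. The bound follows from $\tau\le2\eps Q/\gamma$.
\end{proof}

These hypotheses include the setting of the cutting-surface algorithm in \cite[Section V-B]{hota}. That algorithm approximates the optimum of the CVaR approximation, whereas Proposition~\ref{pr:cost} concerns the optimum of the DRCCP itself.

\section{Conclusion}

We reduced the exact reformulation of Wasserstein DRCCPs to finitely many robust convex programs, for all constraint functions convex in the decision variable. The returned point is feasible at the prescribed risk level and radius, and with high probability it is globally optimal up to a small change in the radius. The number of programs, $(C\nu/(\mu\eps))^\mu$, is optimal up to the constant $C$.

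Two questions remain open. The deterministic list of Corollary~\ref{co:list} is longer than the random one, and we do not know whether this is necessary. It would also be useful to determine how much the count decreases when the constraint function is concave in the uncertainty, since our hard instances are not of this kind.

\end{document}
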